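\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\def\Prob{\mathrm{P}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Minimax rates of spectral polytope fitting for the mixed membership stochastic blockmodel with unknown membership distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a minimum volume polytope around the adjacency spectral embedding of a graph is known to estimate the mixed membership stochastic blockmodel consistently. The method needs neither pure nodes nor a parametric law for the memberships. We determine how accurately the block matrix can be estimated in this generality. Suppose that the membership density is unknown but within constant factors of a Dirichlet density with largest parameter $a$, and that the block matrix has full rank. For $n$ nodes and expected degrees of order $D$, anywhere from a large constant to $n$, the minimax rate is
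\[
n^{-1/a}+\frac{\log^2(e+L/D)}{L^2+L^{3/2}D^{1/2}},\qquad L=\log(e+nD^{-a/2}).
\]
This is $(\log\log n/\log n)^2$ at bounded degree, and $n^{-1/2}\log^{-3/2}n$ for dense graphs with $a<2$. The rate is attained by fitting the polytope around a deconvolved convex hull, and the procedure also covers rank-deficient block matrices. For dense graphs with $a\le2$, we further prove the rate $n^{-1/2}\log^{1/2}n$ that was predicted for the original procedure, and show that it is minimax when the density is only bounded below.
\end{abstract}

\section{Introduction}
Spectral embedding turns questions about a network into questions about a point cloud. Under the stochastic blockmodel \citep{holland} the cloud has one cluster for each community, and the accuracy with which the clusters can be found is well understood \citep{rohe,lei}.

Under the mixed membership stochastic blockmodel \citep{airoldi} the cloud instead fills a polytope, whose vertices determine the block matrix $B$. \citet{rpt} proved that the minimum volume polytope enclosing the cloud is a consistent estimate, for dense graphs, non-negative definite $B$ and Dirichlet memberships. They gave no rate, but argued heuristically that the error is of order $n^{-1/2}\log^{1/2}n$, and suggested shrinking the polytope to reduce it. \citet{rctp} extended consistency to indefinite $B$, polylogarithmic degrees and other membership distributions. This leaves open how much of the error can be removed when the membership distribution is unknown.

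Our main result is \emph{the minimax rate for $B$, including all logarithmic factors, at every degree $D$ above a constant}. For example, let $B$ have full rank and let the membership density be any function on the simplex bounded away from zero and infinity. The rate is then $D^{-1/2}\log^{-3/2}n$ for $D\ge\log n$, which is below the noise level $D^{-1/2}$ of a single embedded point. When $D$ is bounded the noise does not vanish at all, yet $B$ is estimable at the rate $(\log\log n/\log n)^2$.

Most existing rates require pure nodes. Vertex-hunting methods then have error $D^{-1/2}$ times a non-negative power of $\log n$ \citep{mao,jin}. \citet{noskov} show that $D^{-1/2}$ cannot be improved in the worst case with few pure nodes, and obtain faster rates with polynomially many. When the memberships have a density, however, no node is pure; for uniform memberships in $k$ communities the purest is at distance of order $n^{-1/(k-1)}$ from a vertex. The tensor method of \citet{anandkumar} does without pure nodes, but relies on exact Dirichlet moments, and its guarantee is again no better than $D^{-1/2}$. Volume minimization gives identifiability without pure nodes \citep{huang} and, in topic models, error bounds at the noise level \citep{chen}. At bounded degree, \citet{abbe} consistently estimate certain low-rank graphons, but in an integrated distance, which does not by itself locate the polytope.

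The key is to treat the polytope as the support of a mixing distribution. For additive Gaussian noise of fixed variance this problem was studied by \citet{goldenshluger}, \citet{meister} and \citet{brunel}. The last of these intersect estimated half-spaces, as we do, placing each by a bias-corrected maximum; their upper and lower bounds are roughly $\log^{-1/2}n$ and $\log^{-2}n$. We test each half-space with a polynomial instead. The principle, that a function is non-negative on the support of a measure when its integral against every squared polynomial is, comes from \citet{lasserre}. Its resolution $m^{-2}$ at degree $m$, and the use of sharply peaked polynomials, appear in \citet{deklerk} and \citet{slot}. Pairing a polynomial estimator with a moment-matching lower bound follows \citet{cai} and \citet{wu}. The work here lies in carrying this out on a graph, where the noise is non-Gaussian and depends on the unknown positions, without losing any logarithmic factor.

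\section{Mixed membership stochastic blockmodels with unknown membership distribution}\label{sec:model}
Write $\boldsymbol\Delta^{k-1}$ for the standard simplex, $\one$ for the vector of ones, and $\lVert\cdot\rVert$ for the Euclidean or spectral norm.

\begin{definition}[Mixed membership stochastic blockmodel]
Let $B\in[0,1]^{k\times k}$ be symmetric, $F$ a distribution on $\boldsymbol\Delta^{k-1}$, and $\rho\in(0,1]$. Draw $\pi_1,\ldots,\pi_n$ independently from $F$. Given these, the symmetric hollow matrix $A$ has independent entries
\[A_{ij}\sim\text{Bernoulli}(p_{ij}),\qquad p_{ij}=\rho\,\pi_i^TB\pi_j,\qquad i<j.\]
\end{definition}
The factor $\rho$ fixes the scale of $B$. It is known and may depend on $n$, and we put $D=n\rho$.

\begin{definition}[Parameter classes]
Fix $\alpha\in(0,\infty)^k$, $\gamma>1$, $\kappa>0$, and a subspace $\mathcal E\subseteq\R^k$ of dimension $d\ge2$ containing $\one$. With $F_\alpha=\text{Dirichlet}(\alpha)$, let
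\[\mathcal F=\{F:\gamma^{-1}\le \mathrm dF/\mathrm dF_\alpha\le\gamma\}.\]
Let $\mathcal B$, assumed non-empty, be the set of symmetric $B\in[0,1]^{k\times k}$ with range $\mathcal E$ whose non-zero eigenvalues exceed $\kappa$ in magnitude.
\end{definition}
No smoothness is required of $F$, and $B$ may be indefinite. The full-rank case is $\mathcal E=\R^k$.

Let the columns of $\Xi\in\R^{k\times d}$ be an orthonormal basis of $\mathcal E$, and let $\mathcal S$ be the convex hull of its rows. Up to a linear map this is the latent polytope of \citet{rpt}, and the condition $\one\in\mathcal E$ says that it has dimension $d-1$, as in that paper. Label the communities so that the first $l$ rows are the distinct vertices of $\mathcal S$. Our target is the leading $l\times l$ block $B_*$ of $B$, which is the Gram matrix of the vertices and equals $B$ when $k=l$. The loss $\err(\hat B)$ is the Frobenius distance from $\hat B$ to $B_*$, minimized over row-column permutations.

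For a facet $\Phi$ of $\mathcal S$, write $j\in\Phi$ if row $j$ lies on it. Put
\[\alpha_0=\sum_j\alpha_j,\qquad a=\max_\Phi\sum_{j\notin\Phi}\alpha_j,\qquad a_*=\max_j\alpha_j.\]
Then $a_*\le a$, with equality when $d=k$.

We will not estimate the latent positions in their usual coordinates. The following form of the skeleton identity \citep{goreinov} shows that any two non-degenerate linear images of the polytope will do.

\begin{lemma}[Two projections determine $B$]\label{lem:skeleton}
Let $B\in\mathcal B$, and let $G_1,G_2\in\R^{k\times d}$ be such that $\Xi^TG_1$ and $\Xi^TG_2$ are invertible. Put $V_1=BG_2$, $V_2=BG_1$ and $M=G_1^TBG_2$. Then
\[B=V_1M^{-1}V_2^T\quad\text{and}\quad V_1M^{-1}G_1^T\one=\one.\]
\end{lemma}
\begin{proof}
Write $B=\Xi J\Xi^T$ with $J$ invertible. Then $M=(G_1^T\Xi)J(\Xi^TG_2)$ is invertible, and $V_1M^{-1}G_1^T=\Xi(G_1^T\Xi)^{-1}G_1^T$ is the identity on $\mathcal E$. Apply it to the columns of $B$ and to $\one$.
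\end{proof}

\section{Spectral estimation by deconvolving the convex hull}\label{sec:estimation}
We assume that $k$, $d$, $l$ and $a$ are known. An upper bound on $a$ can replace $a$ in both the procedure and its guarantee. For convenience let $n$ be a multiple of three, split the nodes into sets $I_0,I_1,I_2$ of size $n'=n/3$, and put $D'=D/3$. The first stage is a version of out-of-sample embedding \citep{levin}.

\begin{definition}[Split adjacency spectral embedding]
In the subgraph on $I_0$, delete all edges at nodes of degree above $20D'$. Let the diagonal matrix $\hat\Lambda$ contain the $d$ eigenvalues of largest magnitude of the resulting adjacency matrix, and let $\hat U\in\R^{n'\times d}$ contain corresponding orthonormal eigenvectors. For $i\in I_1\cup I_2$, let $w_i$ be the projection onto the unit ball of $\hat U^T(A_{ji})_{j\in I_0}/(\rho\sqrt{n'})$. For $i\in I_1$ and $j\in I_2$, put
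\[\hat X_i=\frac1{D'}\sum_{j\in I_2}A_{ij}w_j,\qquad \hat p_{ij}=\rho D'w_i^T\hat\Lambda^{-1}w_j.\]
\end{definition}

The second stage tests whether the half-space $\{x:u^Tx\ge0\}$ contains the polytope underlying the $\hat X_i$. It has one tuning parameter $N\le n$, to be thought of as the number of nodes within noise distance of the least populated facet. Put
\begin{gather*}
L=\log N,\qquad \sigma=(N/n)^{1/a},\qquad \tau=\frac1{\sigma\sqrt L},\qquad h=\frac1\tau+\frac1{\tau^2},\qquad K=N^{1/10},\\
s=\lceil ka\rceil+1,\qquad m=\left\lfloor\frac{L}{200(s+1)\log(10+10/\tau)}\right\rfloor,\qquad r=\frac1{m^2(1+\tau)}.
\end{gather*}
With $T_m$ the Chebyshev polynomial of degree $m$, let
\[Q(x)=\frac{1-T_m(1-2x)}{2m^2x},\qquad \xi(y)=\frac{1-e^{-\tau y}}{1-e^{-\tau}},\]
and define the function $g$ and its coefficients $g_q$ by
\begin{equation}\label{eq:g}
g(y)=-e^{-\tau y}\left\{m^2\xi(y)\,Q(\xi(y))^{s+1}+m^{-2s}\right\}=\sum_{q=1}^{(s+1)m}g_qe^{-q\tau y}.
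\end{equation}

\begin{definition}[Half-space test]
For a unit vector $u\in\R^d$ and $i\in I_1$, put $\tilde u_j=u^Tw_j/D'$ and
\begin{align}
\hat g_i(u)&=\sum_qg_q\prod_{j\in I_2}e^{-q\tau\tilde u_j\hat p_{ij}}\left\{1-q\tau\tilde u_j(A_{ij}-\hat p_{ij})\right\},\label{eq:ghat}\\
\psi_i(u)&=\max[-K,\min\{\hat g_i(u),K\}]+3K\,\mathbb I(u^T\hat X_i\le-h).\notag
\end{align}
We say that $u$ is \emph{accepted} if $\sum_{i\in I_1}\psi_i(u)\le N^{1/2}$.
\end{definition}

\begin{definition}[Spectral estimation with a deconvolved hull]\label{def:estimator}
Fix a maximal $r$-separated subset $\mathcal U$ of the unit sphere of $\R^d$.
\begin{enumerate}
\item Let $\hat M=\sum_{i\in I_1}w_i\hat X_i^T/n'$ and $\hat\nu=\hat M^{-1}\sum_{i\in I_1}w_i/n'$.
\item Let $\hat{\mathcal C}=\{x:\hat\nu^Tx=1\text{ and }u^Tx\ge0\text{ for all accepted }u\in\mathcal U\}$.
\item Within the hyperplane $\hat\nu^Tx=1$, find a minimum volume polytope with at most $l$ vertices that encloses $\hat{\mathcal C}$. Let its vertices be the rows of $\hat V_1\in\R^{l\times d}$.
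\item Obtain $\hat V_2$ in the same way with $I_1$ and $I_2$ exchanged, and order its rows to minimize $\lVert\hat V_1-\hat V_2\rVert$.
\item Let $\hat B=\hat V_1\hat M^{-1}\hat V_2^T$. If any step is undefined, let $\hat B=0$.
\end{enumerate}
\end{definition}

To state the result, define
\[r_n(a)=n^{-1/a}+\frac{\log^2(e+L_a/D)}{L_a^2+L_a^{3/2}D^{1/2}},\qquad L_a=\log(e+nD^{-a/2}).\]

\begin{theorem}[Minimax rate]\label{thm:main}
There are positive constants $D_0,N_0,c,C$, depending only on $(\alpha,\gamma,\kappa,\mathcal E)$, such that the following hold for all large $n$ and all $D\in[D_0,n]$.
\begin{enumerate}
\item[(i)] If $\max\{N_0,n(3/D)^{a/2}\}\le N\le n$, then
\[\sup_{B\in\mathcal B,\,F\in\mathcal F}\Prob\{\err(\hat B)>Cr\}\le CN^{-1/2}.\]
In particular, for each $\eta>0$ there are constants $N_\eta$ and $C_\eta$ such that, for $n\ge N_\eta$, the choice $N=\max\{N_\eta,n(3/D)^{a/2}\}$ gives
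\[\sup_{B\in\mathcal B,\,F\in\mathcal F}\Prob\{\err(\hat B)>C_\eta r_n(a)\}\le\eta.\]
\item[(ii)] Every estimator $\tilde B$ satisfies
\[\sup_{B\in\mathcal B,\,F\in\mathcal F}\Prob\{\err(\tilde B)\ge c\,r_n(a_*)\}\ge1/4.\]
\end{enumerate}
\end{theorem}

The two bounds match at every $D\ge D_0$ when $B$ has full rank. They match for every rank when $D\le n^{2/a-\epsilon}$ with $\epsilon>0$ fixed. The main regimes are
\[
r_n(a)\asymp\begin{cases}
\log^2(e+D^{-1}\log n)/\log^2n,&D_0\le D\le\log n,\\
D^{-1/2}\log^{-3/2}n,&\log n\le D\le n^{2/a-\epsilon},\\
n^{-1/a},&D\ge n^{2/a}.
\end{cases}
\]
The other two conclusions of \citet{rpt} also acquire rates.

\begin{corollary}[Memberships and Dirichlet parameter]\label{cor}
Let $d=k$, $D\ge D_0$ and $\eta>0$. There are estimators such that, for large $n$, with probability at least $1-\eta$ and up to a permutation of the communities,
\[\max_i\lVert\hat\pi_i-\pi_i\rVert\le C_\eta\{r_n(a)+(D^{-1}\log n)^{1/2}\}\]
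and, if $F=F_\alpha$, $\lVert\hat\alpha-\alpha\rVert\le C_\eta\{r_n(a)+n^{-1/2}\}$.
\end{corollary}

The proofs are in the appendix, and the main point is as follows. Let $X_i$ be the conditional mean of $\hat X_i$. The product in \eqref{eq:ghat} is an almost unbiased estimate of $\exp(-q\tau u^TX_i)$, because the error in $\hat p_{ij}$ enters only at second order. Polynomials of degree about $m$ in $\exp(-\tau u^TX_i)$ can therefore be estimated at the cost of a small power of $N$ in variance. The polynomial $g$ is negative for $y\ge0$, decays quickly once $y\gg r$, and is large and positive once $y\ll-r$. Its average thus detects whether the polytope crosses the hyperplane $u^Tx=0$ by more than a multiple of $r$.

\section{The uncorrected polytope}\label{sec:uncorrected}
We return to the setting of \citet{rpt}, with $\rho=1$, $k=l$ and $B$ non-negative definite. Their estimator, denoted $\hat B^{\circ}$ here, embeds the whole graph as the rows of $U_A|S_A|^{1/2}$, where $(S_A,U_A)$ are the $d$ eigenpairs of $A$ of largest magnitude. It projects these points onto their principal affine hyperplane, fits the minimum volume enclosing $k$-polytope, and returns the Gram matrix of the vertices.

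Let $\mathcal B_+$, assumed non-empty, consist of the non-negative definite members of $\mathcal B$. Let $\mathcal F_+=\{F:\mathrm dF/\mathrm dF_\alpha\ge\gamma^{-1}\}$, which is $\mathcal F$ without the upper bound on the density.

\begin{theorem}[Rate of the uncorrected polytope]\label{thm:uncorrected}
Let $\rho=1$ and $k=l$. There is $c>0$, and for each $\eta>0$ there is $C_\eta$, such that for large $n$,
\begin{align*}
\sup_{B\in\mathcal B_+,\,F\in\mathcal F_+}\Prob\left\{\err(\hat B^\circ)>C_\eta\left(n^{-1/a}+n^{-1/2}\log^{1/2}n\right)\right\}&\le\eta,\\
\inf_{\tilde B}\sup_{B\in\mathcal B_+,\,F\in\mathcal F_+}\Prob\left\{\err(\tilde B)\ge c\left(n^{-1/a_*}+n^{-1/2}\log^{1/2}n\right)\right\}&\ge1/4.
\end{align*}
\end{theorem}

The predicted rate $n^{-1/2}\log^{1/2}n$ therefore holds when $a\le2$, and no shrinking rule improves its order uniformly over $\mathcal F_+$. Over $\mathcal F$ with $a<2$, Theorem~\ref{thm:main} shows that it can be improved by a factor of $\log^2n$, and by no more.

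\section{Conclusion}
Minimum volume polytope fitting attains the minimax rate for the full-rank mixed membership stochastic blockmodel with unknown membership density, from bounded degree to dense graphs, once the convex hull is deconvolved. The result has three limitations. The lower bound concerns the class $\mathcal F$, and does not preclude faster rates if $F$ is known to be exactly Dirichlet. For rank-deficient $B$ the bounds need not match when $D\ge n^{2/a-o(1)}$. Finally, we have not optimized $D_0$ or the numerical constants in the procedure, which as they stand are far too conservative for practical use.

\appendix
\section{Appendix}
The positive constants $c,C$ depend only on $(\alpha,\gamma,\kappa,\mathcal E)$ and may change from line to line. A square matrix is \emph{well conditioned} if it and its inverse have norm at most $C$. We write $\varepsilon_n=(n^{-1}\log n)^{1/2}$ and $y_\pm=\max(\pm y,0)$. We use the following known facts.

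\begin{enumerate}
\item[(F1)] \citep[Theorem 2.1]{le}. Consider a graph on $n$ nodes with independent edges of probability at most $\rho$. With probability at least $1-1/n$, deleting the edges at any set of at most $10/\rho$ nodes gives an adjacency matrix $A'$ with $\lVert A'-\E A\rVert\le C(\sqrt{n\rho}+\sqrt{d'})$, where $d'$ is the maximum remaining degree.
\item[(F2)] \citep{borwein}. If a polynomial $\chi$ of degree at most $m$ has $|\chi|\le1$ on $[0,1]$, then $|\chi'|\le2m^2$ on $[0,1]$, and $|\chi(-x)|\le T_m(1+2x)\le e^{2m\sqrt x}$ for $x\ge0$.
\item[(F3)] Since $Q(\sin^2t)=\sin^2(mt)/(m\sin t)^2$, we have $Q(x)=\prod_{j=1}^{m-1}\{1-x/\sin^2(j\pi/m)\}$, and $0\le Q(x)\le\min\{1,1/(m^2x)\}$ on $[0,1]$. Also $Q\ge1$ on $(-\infty,0]$ and, by (F2), $Q\ge1/2$ on $[0,1/(4m^2)]$.
\item[(F4)] Under $F_\alpha$, the sum of the coordinates in a proper non-empty subset $J$ is Beta distributed with parameters $\sum_{j\in J}\alpha_j$ and $\sum_{j\notin J}\alpha_j$. It is independent of the normalized coordinates inside and outside $J$, which are Dirichlet.
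\end{enumerate}

\subsection{Stability of the minimum volume polytope}
The next lemma shows that high accuracy is needed only along the facets. A small constant accuracy suffices at the vertices.

\begin{lemma}\label{lem:geometry}
Let $\mathcal S$ be a full-dimensional polytope with $l$ vertices in a Euclidean space. There are $\theta_0,C>0$, depending only on $\mathcal S$, with the following property. For each facet $\Phi$ and each vertex $v\in\Phi$, let $x_{\Phi,v}\in\Phi$ be within $\theta_0$ of $v$. Let $\zeta\le\theta_0$, and let $\mathcal C$ be a compact set such that $\dist(x,\mathcal S)\le\zeta$ for all $x\in\mathcal C$ and $\dist(x_{\Phi,v},\mathcal C)\le\zeta$ for all $(\Phi,v)$. Then any polytope $\mathcal P\supseteq\mathcal C$ of minimum volume among those with at most $l$ vertices has exactly $l$ vertices, one within $C\zeta$ of each vertex of $\mathcal S$.
\end{lemma}
\begin{proof}
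Put the origin in the interior of $\mathcal S$. The constants below do not depend on $\theta_0$. With $H$ denoting support functions, let
\[\omega=\max_{\lVert u\rVert=1}\{H_{\mathcal S}(u)-H_{\mathcal P}(u)\}_+\le2\theta_0.\]
Then $\mathcal S'=(1-C\omega)\mathcal S\subseteq\mathcal P$. Since $\mathcal C\subseteq(1+C\zeta)\mathcal S$, minimality gives $\vol(\mathcal P\setminus\mathcal S')\le C(\omega+\zeta)$. A point of $\mathcal P$ at distance $t$ from $\mathcal S'$ lies at least $ct$ beyond the hyperplane of some facet of $\mathcal S'$, and forms with that facet a pyramid of volume at least $ct$. So the Hausdorff distance $\vartheta$ between $\mathcal P$ and $\mathcal S$ is at most $C(\omega+\zeta)$.

For each vertex $v$, fix a unit vector $u_v$ with $u_v^T(v-x)\ge c\lVert v-x\rVert$ for all $x\in\mathcal S$. Let $\hat v$ be a vertex of $\mathcal P$ maximizing $u_v^Tx$. If $x\in\mathcal S$ is within $\vartheta$ of $\hat v$, then $u_v^T(v-x)\le2\vartheta$. Hence
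\begin{equation}\label{eq:Delta}
\Delta:=\max_v\lVert\hat v-v\rVert\le C(\omega+\zeta)\le C\theta_0.
\end{equation}
For small $\theta_0$ the $\hat v$ are distinct, so they are all the vertices of $\mathcal P$.

Fix $v\in\Phi$ and take $z\in\mathcal C$ within $\zeta$ of $x_{\Phi,v}$. Write $z=\sum_{v'}\mu_{v'}\hat v'$ as a convex combination. Then $\lVert\sum_{v'}\mu_{v'}v'-v\rVert\le C\theta_0$, and applying $u_v$ gives $1-\mu_v\le C\theta_0$. If $n_\Phi$ is the outer unit normal of $\Phi$, then
\[-\zeta\le n_\Phi^T(z-v)\le\mu_vn_\Phi^T(\hat v-v)+(1-\mu_v)\Delta,\]
so $n_\Phi^T(\hat v-v)\ge-C(\zeta+\theta_0\Delta)$.

Every unit vector $u$ lies in the normal cone of some vertex $v$, and so is a non-negative combination of the $n_\Phi$ with $\Phi\ni v$. The coefficients sum to at most $C$, because $n_\Phi^Tv\ge c$. Thus $H_{\mathcal P}(u)-H_{\mathcal S}(u)\ge u^T(\hat v-v)\ge-C(\zeta+\theta_0\Delta)$. With \eqref{eq:Delta} this gives $\omega\le C\zeta+C\theta_0\omega$. For small $\theta_0$ we obtain $\omega\le C\zeta$, and then $\Delta\le C\zeta$.
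\end{proof}

Volume minimization commutes with invertible affine maps. The lemma therefore applies, with uniform constants, to all well-conditioned linear images of the polytope $\mathcal S$ of Section~\ref{sec:model}.

\subsection{Upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The conditions on $N$ give $1/D'\le\sigma^2\le1$. Hence $1/\tau\le\sqrt L$, so that $m\to\infty$ and $r\to0$ uniformly as $N\to\infty$. Also,
\begin{equation}\label{eq:tuning}
(s+1)m\le L/460,\qquad r\ge\sigma/(2L^2),\qquad nr^a\ge cNL^{-2a}.
\end{equation}
We take $D_0$ and $N_0$ large without further comment.

\medskip\noindent\emph{Step 1: the embedding.}
The statements in this step hold with probability at least $1-C/n$. Let $\Pi_0$ have rows $\pi_i^T$, $i\in I_0$, and let $P_0=\rho\Pi_0B\Pi_0^T$. Since $\Gamma=\E(\pi_1\pi_1^T)\succeq cI$, we have $\Pi_0^T\Pi_0\succeq cnI$. So $P_0$ has rank $d$, and its non-zero eigenvalues are at least $cD$ in magnitude.

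Let $t=\lceil1/\rho\rceil$. If $t$ nodes have degree above $20D'$ within $I_0$, they meet at least $10tD'$ edges. By Chernoff's bound, such a set exists with probability at most $(eD')^t(e/10)^{10tD'}\le e^{-n}$. By (F1) and Weyl's inequality, $\hat P=\hat U\hat\Lambda\hat U^T$ therefore satisfies $\lVert\hat P-P_0\rVert\le C\sqrt D$, and $\Omega=D'\hat\Lambda^{-1}$ satisfies $\lVert\Omega\rVert\le C$.

Put $\Theta=\hat U^T\Pi_0B/\sqrt{n'}$. With $\hat P^+$ the pseudo-inverse, expanding $P_0$ around $\hat P$ gives
\[\rho\Pi_0\Theta^T\Omega\Theta\Pi_0^T=P_0\hat P^+P_0=P_0+O(\sqrt D).\]
Hence $\lVert\Theta^T\Omega\Theta-B\rVert\le CD^{-1/2}$. As $\Theta$ and $\Omega$ are bounded, $\Theta\Xi$ is well conditioned.

Condition on the memberships and edges within $I_0$. The pairs $(\pi_i,w_i)$, $i\notin I_0$, are then i.i.d. Given $\pi_i$, the vector $w_i$ before projection has mean $\Theta\pi_i$, which lies in the unit ball, and total variance at most $d/D'$. So $E_i=\lVert w_i-\Theta\pi_i\rVert$ satisfies $E_i\le2$ and $\E E_i^2\le d/D'$. Hoeffding's inequality gives $\rho E_i\le C\varepsilon_n$ for all $i$. It follows that
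\begin{equation}\label{eq:phat}
(\hat p_{ij}-p_{ij})^2\le C\rho^2(E_i^2+E_j^2+1/D)\le C\rho\varepsilon_n.
\end{equation}

Let $G_1$ and $G_2$ be the averages of $\pi_iw_i^T$ over $I_1$ and $I_2$. Both are within $C\varepsilon_n$ of their common mean, which is $\Gamma\Theta^T+O(D^{-1/2})$. Since $\Xi^T\Gamma\Theta^T=(\Xi^T\Gamma\Xi)(\Theta\Xi)^T$, both $\Xi^TG_1$ and $\Xi^TG_2$ are well conditioned. Define $V_1,V_2,M$ as in Lemma~\ref{lem:skeleton}. Then $M$ is well conditioned, $\lVert V_1-V_2\rVert\le C\varepsilon_n$, and $V_1$ is $\Xi$ times a well-conditioned matrix. The rows $v_1,\ldots,v_k$ of $V_1$ have norm at most one. Let $\mathcal S_1$ be their convex hull.

Let $\mathcal G$ be generated by the memberships and edges within $I_0$ and by $(\pi_j,w_j)_{j\in I_2}$. In Steps 3 and 4 we condition on $\mathcal G$ and assume the $\mathcal G$-measurable statements above. If $\rho E_i\le C\varepsilon_n$ fails for some $i\in I_1$, we replace that $w_i$ by $\Theta\pi_i$ in $\hat p_{ij}$. This alters the tests with probability at most $C/n$. After this change \eqref{eq:phat} always holds, and for fixed $u$ the scores $\psi_i(u)$, $i\in I_1$, are i.i.d.\ given $\mathcal G$.

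\medskip\noindent\emph{Step 2: the function $g$.}
Let $b(y)=e^{-\tau y_+}$. We claim that, for $|y|\le1$,
\begin{gather}
g(y)\le-m^{-2s}b(y)\ \text{ if }y\ge0,\qquad g(y)\ge\frac{y_-}{2r}-C(1+y_+/r)^{-s},\label{eq:gshape}\\
m^{-2s}b(y)\le C(1+y_+/r)^{-s},\qquad\sum_q|g_q|\le N^{1/200}.\label{eq:gcoef}
\end{gather}
The first inequality is immediate from (F3). For the second, note that $\xi$ is concave and $\xi'(0)\ge(1+\tau)/2$. For $y\ge0$, the bound $1-e^{-x}\ge x/(1+x)$ gives $m^2\xi(y)\ge y/\{2r(1+\tau y)\}$, so by (F3),
\[m^2\xi Q(\xi)^{s+1}\le\min\{1,(m^2\xi)^{-s}\}\le C(1+\tau y)^s(1+y/r)^{-s}.\]
Also $1+y/r\le m^2(2+\tau y)$. The factor $e^{-\tau y}$ absorbs the powers of $\tau y$, which proves the third inequality, and the second for $y\ge0$. For $y\le0$ we have $g(y)\ge e^{\tau|y|}\{|y|/(2r)-1\}$, which suffices because $\tau r\le1$.

For the last inequality, view $\xi$ as a polynomial in $e^{-\tau y}$. Its coefficients have absolute sum $x_0=2/(1-e^{-\tau})\in[2,2+2/\tau]$. By the product formula in (F3),
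\[\sum_q|g_q|\le1+m^2x_0Q(-x_0)^{s+1}\le T_m(1+2x_0)^{s+1}\le(10+10/\tau)^{(s+1)m}\le N^{1/200}.\]

\medskip\noindent\emph{Step 3: the score of one node.}
Fix $u$ and $i\in I_1$. Write $\E_*$ and $\Prob_*$ for integration over the edges between $I_1$ and $I_2$ only. Put $\hat Y=u^T\hat X_i$ and
\[Y=\E_*\hat Y=\sum_{j\in I_2}\tilde u_jp_{ij}=u^TV_1^T\pi_i\in[-1,1].\]
We claim that $\psi=\psi_i(u)$, which is bounded by $4K$, satisfies
\begin{align}
\E_*\psi&\le-\tfrac12m^{-2s}b(Y)\quad\text{if }Y\ge0,\label{eq:null}\\
\E_*\psi&\ge\min\{Y_-/(2r),K\}-C(1+Y_+/r)^{-s},\label{eq:alt}\\
\E_*\psi^2&\le CK^2b(Y).\label{eq:var}
\end{align}

Let $R_q$ be the product in \eqref{eq:ghat}, and put $z_j=q\tau\tilde u_j(p_{ij}-\hat p_{ij})$. We have $\sum_j(q\tau\tilde u_j)^2\rho\le q^2\tau^2\sigma^2=q^2/L$. So \eqref{eq:phat} gives $\sum_jz_j^2\le C\varepsilon_nq^2/L\le CL\varepsilon_n\le N^{-1/3}$. By independence,
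\begin{align*}
\E_*R_q&=e^{-q\tau Y}\prod_je^{z_j}(1-z_j)=e^{-q\tau Y}\{1+O(N^{-1/3})\},\\
\E_*R_q^2&\le e^{-2q\tau Y}\prod_je^{2z_j}\{(1-z_j)^2+(q\tau\tilde u_j)^2\rho\}\le e^{-2q\tau Y}e^{2q^2/L}.
\end{align*}
Suppose that $Y\ge-2h$. Then $-\tau Y\le\min(\tau,2+2/\tau)\le3$, so $e^{-q\tau Y}\le N^{3/460}b(Y)$. Since $1/200+3/460+1/460^2<1/80$, \eqref{eq:gcoef} gives
\[\E_*\hat g_i^2\le N^{1/40}b(Y)^2,\qquad|\E_*\hat g_i-g(Y)|\le N^{-1/4}b(Y).\]
Truncation at $\pm K$ changes the mean by at most $\E_*\hat g_i^2/K$. Therefore,
\begin{equation}\label{eq:bias}
\bigl|\E_*\max\{-K,\min(\hat g_i,K)\}-g(Y)\bigr|\le N^{-1/20}b(Y)\qquad\text{if }Y\ge-2h.
\end{equation}

Next, $\hat Y-Y$ is a sum of independent centred terms bounded by $\sigma^2$, with total variance at most $\sigma^2$. Since $h^2\ge L\sigma^2(1+h)$, Bernstein's inequality gives
\[\Prob_*\{\pm(\hat Y-Y)\ge x\}\le e^{-Lx/(2h)},\qquad x\ge h.\]
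If $Y\ge0$, this yields $\Prob_*(\hat Y\le-h)\le CN^{-1/2}b(Y)$; here we use $b\ge1/e$ when $\tau\le1$, and $L/(2h)\ge\tau$ when $\tau\ge1$. If $Y<-2h$, it yields $\E_*\psi\ge-K+3K(1-N^{-1/2})\ge K$. Since $m^{2s}=N^{o(1)}$, these bounds and \eqref{eq:gshape}, \eqref{eq:gcoef}, \eqref{eq:bias} prove \eqref{eq:null} and \eqref{eq:alt}. They also prove \eqref{eq:var} for $Y\ge0$, and it is trivial for $Y<0$.

\medskip\noindent\emph{Step 4: the tests.}
Now $\E$ and $\Prob$ are conditional on $\mathcal G$ only. Suppose first that $u^Tv_j\ge0$ for all $j$, and put $\bar b=n'\E b(Y)$. The sum of the scores has mean at most $-m^{-2s}\bar b/2$ and variance at most $CK^2\bar b$. By Bernstein's inequality, $u$ is rejected with probability at most
\[\exp\{-cN^{1/2}/(K^2m^{2s})\}\le\exp(-N^{1/4}).\]

Let $\nu=M^{-1}G_1^T\one$. By Lemma~\ref{lem:skeleton} it is the unique solution of $V_1\nu=\one$, so it is $\mathcal G$-measurable and $1\le\lVert\nu\rVert\le C$. For a facet $\Phi$ of $\mathcal S_1$, let $u_\Phi$ be the unit vector with $u_\Phi^Tx=0$ on $\Phi$ and $u_\Phi^Tx\ge0$ on $\mathcal S_1$. Let $u\in\mathcal U$ be nearest to the normalization of $u_\Phi+2r\nu$. Then $u^Tv_j\ge0$ for all $j$. So, with probability at least $1-C\exp(-N^{1/4})$,
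\begin{equation}\label{eq:outer}
\text{for every facet $\Phi$, some accepted $u\in\mathcal U$ has $\lVert u-u_\Phi\rVert\le Cr$.}
\end{equation}

Next fix a small constant $\theta>0$. For each vertex $v\in\Phi$, define the \emph{anchor} $x_{\Phi,v}=(1-\theta)v+\theta\bar v_\Phi$, where $\bar v_\Phi$ is the average of the $v_j$, $j\in\Phi$. We choose $\theta$, depending only on $\mathcal S$, so that the anchors span $\R^d$ and are close enough to the vertices for Lemma~\ref{lem:geometry}. We will show that, for a large constant $C_1$ and with probability at least $1-C\exp(-N^{1/4})$,
\begin{equation}\label{eq:inner}
u^Tx_{\Phi,v}\ge-C_1r\quad\text{for every accepted $u\in\mathcal U$ and every anchor.}
\end{equation}

Suppose that $u^Tx_{\Phi,v}<-C_1r$. Put $y_j=u^Tv_j$, $\delta=\max_{j\in\Phi}|y_j|\ge C_1r$ and $\omega=\theta\delta/(4k)$, taking $C_1$ so large that $\omega\ge r$. The anchor gives weight at least $\theta/k$ to each $j\in\Phi$, so $y_{j_0}\le-4\omega$ for some $j_0\in\Phi$. Hence $Y\le-\omega$ whenever $\pi_{ij_0}\ge1-\theta/(4k)$ and $\sum_{j\notin\Phi}\pi_{ij}\le\omega$. By (F4),
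\[\bar p:=\Prob(Y\le-\omega)\ge c\delta^a.\]

Let $y_{j_1}=\min_jy_j$. Under $F_\alpha$, (F4) shows that $Y-y_{j_1}$ is the product of $1-\pi_{ij_1}$ and an independent non-negative variable. The distribution function of $1-\pi_{ij_1}$ is of order $\min(t,1)^{\alpha_0-\alpha_{j_1}}$. Consequently, for every $F\in\mathcal F$,
\[\Prob(Y-y_{j_1}\le xt)\le Cx^{\alpha_0}\,\Prob(Y-y_{j_1}\le t),\qquad x\ge1,\ t>0.\]
Taking $t=-y_{j_1}-\omega\ge\omega\ge r$ gives $\Prob(Y\le y)\le C(1+y/r)^{\alpha_0}\bar p$ for $y\ge0$. As $s\ge\alpha_0+1$, a dyadic sum gives $\E(1+Y_+/r)^{-s}\le C\bar p$, with $C$ independent of $C_1$. By \eqref{eq:alt}, \eqref{eq:var} and \eqref{eq:gcoef}, for large $C_1$,
\[\E\psi\ge[\min\{\omega/(2r),K\}-C]\,\bar p\ge\bar p,\qquad\E\psi^2\le CK^2m^{2s}\bar p.\]
By \eqref{eq:tuning}, $n'\bar p\ge cNL^{-2a}(\delta/r)^a\ge2N^{1/2}$. Bernstein's inequality shows that $u$ is accepted with probability at most
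\[\exp\{-cn'\bar p/(K^2m^{2s})\}\le\exp\{-N^{1/2}(\delta/r)^a\}.\]
The $v_j$, $j\in\Phi$, span the orthogonal complement of $u_\Phi$, so $u$ is within $C\delta$ of $\pm u_\Phi$. Thus at most $C2^{td}$ points of $\mathcal U$ have $\delta/r\in[2^t,2^{t+1})$. Summing over integers $t\ge0$ and over facets proves \eqref{eq:inner}.

\medskip\noindent\emph{Step 5: the polytope.}
We have $\E_*\hat M=M$ and $\E_*\lVert\hat M-M\rVert^2\le1/(n'D')\le\sigma^2/n'$. By \eqref{eq:tuning}, $\lVert\hat M-M\rVert\le r$ except with probability $CL^4/n\le CN^{-1/2}$. Then $\lVert\hat\nu-\nu\rVert\le Cr$. The linear map
\[\Psi x=x+\{(\nu-\hat\nu)^Tx\}\,\hat\nu/\lVert\hat\nu\rVert^2\]
takes $\mathcal H=\{x:\nu^Tx=1\}$ onto $\{x:\hat\nu^Tx=1\}$, and $\lVert\Psi-I\rVert\le Cr$. Let
\[\mathcal C=\Psi^{-1}\hat{\mathcal C}=\{x\in\mathcal H:u^T\Psi x\ge0\text{ for all accepted }u\in\mathcal U\}.\]

If $x\in\mathcal C$, then \eqref{eq:outer} gives $u_\Phi^Tx\ge-Cr\lVert x\rVert$ for every $\Phi$. Hence $\dist(x,\mathcal S_1)\le Cr\{1+\dist(x,\mathcal S_1)\}$, and so $\dist(x,\mathcal S_1)\le Cr$.

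If $u\in\mathcal U$ is accepted, then \eqref{eq:inner} gives $u^T\Psi x\ge-Cr$ at every anchor $x$. Since the anchors span $\R^d$, $u^T\Psi x\ge c$ at one of them. So $u^T\Psi\bar x\ge c$ at their average $\bar x$. It follows that $(1-Cr)x+Cr\bar x\in\mathcal C$ for every anchor $x$ and a large enough $C$.

Lemma~\ref{lem:geometry} now applies with $\zeta=Cr$. Up to order, the rows of $\hat V_1$ are within $Cr$ of the first $l$ rows of $V_1$. The same argument applies to $\hat V_2$. The vertices are separated by a constant and $\lVert V_1-V_2\rVert\le C\varepsilon_n$, so step 4 of Definition~\ref{def:estimator} puts the two lists in the same order. Lemma~\ref{lem:skeleton} gives $\err(\hat B)\le Cr$.

\medskip\noindent\emph{Step 6: the choice of $N$.}
Take $N_\eta\ge N_0$ with $CN_\eta^{-1/2}\le\eta$. If $N=N_\eta$, then $r\le\sigma\sqrt L\le C_\eta n^{-1/a}$. Otherwise $\sigma^2=3/D$, so that $L\asymp L_a$, $\tau\asymp(D/L_a)^{1/2}$ and $m\asymp L_a/\log(e+L_a/D)$. In that case $r$ has the order of the second term of $r_n(a)$.
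\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Now $V_1$ and $V_2$ are square and well conditioned. For $i\in I_1$, let $\hat\pi_i$ be the projection of $\hat V_1^{-T}\hat X_i$ onto the simplex, and do likewise for $I_2$. By Theorem~\ref{thm:main} and Bernstein's inequality, all these errors are at most $\zeta=C\{r+(D^{-1}\log n)^{1/2}\}$; this is trivial if $D<\log n$.

To cover $I_0$, run the procedure again with $I_0$ and $I_1$ exchanged, and relabel its output to minimize the largest disagreement on $I_2$. If the labelling is wrong, then a non-trivial permutation moves every $\pi_i$, $i\in I_2$, by at most $4\zeta$. With probability tending to one, some such $\pi_i$ has coordinates pairwise separated by a constant. A wrong labelling then forces $\zeta\ge c$, in which case the claim is trivial.

For $\alpha$, let
\[\hat\mu=\hat V_1^{-T}\frac1{n'}\sum_{i\in I_1}\hat X_i,\qquad
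\hat\Gamma=\hat V_1^{-T}\Bigl(\frac1{n'D'^2}\sum_{i\in I_1}\sum_{j\ne j'\in I_2}A_{ij}A_{ij'}w_jw_{j'}^T\Bigr)\hat V_1^{-1}.\]
Given $\mathcal G$, the two averages over $i$ have i.i.d.\ terms with bounded second moments. Their means are $V_1^T\mu$ and $V_1^T\Gamma V_1+O(1/n)$, where $\mu=\alpha/\alpha_0$. So $\hat\mu$ and $\hat\Gamma$ have errors of order $r+n^{-1/2}$ in probability. Under $F_\alpha$ we have $\alpha=\mu(1-\tr\Gamma)/(\tr\Gamma-\lVert\mu\rVert^2)$, with a positive denominator. Define $\hat\alpha$ by substitution.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:uncorrected}]
Write $B=VV^T$ with $V\in\R^{k\times d}$. Let $X$ have rows $X_i^T=\pi_i^TV$, let $P=XX^T$, and let $U$ be an orthonormal basis of the range of $P$. With probability at least $1-C/n$, we have $\lVert A-P\rVert\le C\sqrt n$ by (F1), and $S_A\succeq cnI$. Then
\[U_AS_A^{1/2}=XW+(A-P)U_AS_A^{-1/2},\qquad W=X^TU_AS_A^{-1/2},\qquad W^TW=I+O(n^{-1/2}).\]
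The rows of $(A-P)U$ have norm at most $C\sqrt{\log n}$, by Hoeffding's inequality. The rows of $A-P$ have norm at most $\sqrt n$, and
\[\lVert(I-UU^T)U_A\rVert=\lVert(I-UU^T)(A-P)U_AS_A^{-1}\rVert\le Cn^{-1/2}.\]
So, after an orthogonal transformation, each embedded point is within $C\varepsilon_n$ of $X_i$. (Bounds of this kind are standard; the argument is included to fix the power of the logarithm.)

The sample covariance of the $X_i$ has one zero eigenvalue, and the others are at least $c$. By the Davis--Kahan theorem, a rigid motion that moves the data by at most $C\varepsilon_n$ takes the principal hyperplane to the true one. After this motion the projected points are still within $C\varepsilon_n$ of the $X_i$.

Fix a facet $\Phi$, a vertex $v\in\Phi$ and a constant $\theta>0$. By (F4), $X_i$ is within $t\le1$ of $\{x\in\Phi:\lVert x-v\rVert\le\theta\}$ with probability at least $ct^a$. For $t=C_\eta n^{-1/a}$, every pair $(\Phi,v)$ therefore has such a point, with probability at least $1-\eta/2$. Apply Lemma~\ref{lem:geometry} to the set of projected points, with $\zeta=C(t+\varepsilon_n)$.
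\end{proof}

\subsection{Lower bounds}
Both lower bounds compare a model with a slightly shrunken copy of itself. Fix $B_0\in\mathcal B$ with all entries in $(0,1)$. One exists, because any $B\in\mathcal B$ can be replaced by $(1-2t)B+t\one\one^T$ for small $t>0$. Let $\alpha_{j_0}=a_*$, let $\mathbf e$ be the $j_0$th coordinate vector, and put
\[B_\delta=RB_0R^T,\qquad R=(1-\delta)I+\delta\one\mathbf e^T.\]
Since $\one\in\mathcal E$, we have $B_\delta\in\mathcal B$ for small $\delta>0$. Both operations preserve non-negative definiteness.

The derivative of $(B_\delta)_{ij}$ at $\delta=0$ is $(B_0)_{ij_0}+(B_0)_{j_0j}-2(B_0)_{ij}$. If this vanished for all $i,j\le l$, then taking convex combinations it would vanish for all $i,j$. Setting $i=j_0$ would then show that $B_0$ is constant, contradicting $d\ge2$. A permutation either fixes the leading block of $B_0$ or moves it by a constant. So the targets for $B_0$ and $B_\delta$ are at distance at least $c\delta$, even after permutation.

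Under $F_\alpha$, write $\pi=t\mathbf e+(1-t)\pi'$, where $\pi'_{j_0}=0$. Then $t$ has the $\text{Beta}(a_*,\alpha_0-a_*)$ density $\beta$ and is independent of $\pi'$. For a density $f$ on $[0,1]$, let $\Prob_f$ be the law of the graph with block matrix $B_0$ when $\beta$ is replaced by $f$. The density of the memberships with respect to $F_\alpha$ is then $f/\beta$.

Let $\beta_\delta$ be the density of $\delta+(1-\delta)t$. The map $\pi\mapsto R^T\pi$ replaces $t$ by $\delta+(1-\delta)t$ and fixes $\pi'$. So if $f$ is supported on $[\delta,1]$, then $\Prob_f$ is also the law of a model with block matrix $B_\delta$, whose membership density with respect to $F_\alpha$ takes the values of $f/\beta_\delta$. For $t>\delta$ we have $\beta_\delta(t)/\beta(t)=(1-\delta/t)^{a_*-1}(1-\delta)^{1-\alpha_0}$, and $\beta_\delta$ is stochastically larger than $\beta$. Hence
\begin{equation}\label{eq:beta}
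\left|\frac{\beta_\delta(t)}{\beta(t)}-1\right|\le\frac{C\delta}t\quad(t\ge2\delta),\qquad\int_0^t(\beta+\beta_\delta)\le Ct^{a_*}.
\end{equation}

\begin{lemma}[Matching moments]\label{lem:tv}
Suppose that the densities $f_0$ and $f_1$ agree outside $[0,\lambda]$ and have equal moments of orders $0,\ldots,m$. Then, for a constant $C_2$,
\[\mathrm{TV}(\Prob_{f_0},\Prob_{f_1})\le n\lVert f_0-f_1\rVert_1\min\Biggl[1,\Bigl\{\sum_{q>m}\frac{(C_2D\lambda^2)^q}{q!}\Bigr\}^{1/2}\Biggr].\]
\end{lemma}
\begin{proof}
Change the law of $t$ one node at a time. When changing node $i$, condition on $\pi_i'$ and on all other memberships. Only the edges at $i$ are affected. Given $t$, they are independent with probabilities $p_j+tp_j'$, where $c\rho\le p_j\le1-c$ and $|p_j'|\le\rho$. Their likelihood ratio with respect to $t=0$ is
\[\prod_{j\ne i}\left\{1+t\,\frac{p_j'(A_{ij}-p_j)}{p_j(1-p_j)}\right\}=\sum_qt^qZ_q.\]
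Under $t=0$ the $Z_q$ are orthogonal, and
\[\E Z_q^2\le\frac1{q!}\Bigl\{\sum_j\frac{p_j'^2}{p_j(1-p_j)}\Bigr\}^q\le\frac{(C_2D)^q}{q!}.\]
The integral $\int t^q(f_0-f_1)$ vanishes for $q\le m$, and is otherwise at most $\lambda^q\lVert f_0-f_1\rVert_1$ in magnitude. The Cauchy--Schwarz inequality gives the second bound for one node, and the first is trivial. Sum over the nodes.
\end{proof}

\begin{lemma}[Hiding an endpoint]\label{lem:hide}
For every sufficiently small constant $c_1>0$ the following holds. Let $m\ge1$, $\lambda\le1/2$ and $\delta=c_1\lambda/m^2$. There is a density $f$ with $\gamma^{-1}\le f/\beta\le\gamma$ that agrees with $\beta_\delta$ outside $[0,\lambda]$ and has the same moments of orders $0,\ldots,m$.
\end{lemma}
\begin{proof}
We first show that every polynomial $\chi$ of degree at most $m$ satisfies the Nikolskii-type inequality
\begin{equation}\label{eq:nikolskii}
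\max_{[0,\lambda/(4m^2)]}|\chi|\le C(m^2/\lambda)^{a_*}\int_0^\lambda|\chi(t)|\,t^{a_*-1}\,\mathrm dt.
\end{equation}
By scaling, it suffices to take $\lambda=1$. Let $Z=\max_{[0,1]}|\chi Q|$, with $Q$ as in (F3) for this $m$. By (F2), $|\chi Q|\ge Z/2$ on a subinterval of length $1/(16m^2)$. On that subinterval $|\chi(t)|\ge m^2tZ/2$, by (F3). So the integral is at least
\[\tfrac12m^2Z\int_0^{1/(16m^2)}t^{a_*}\,\mathrm dt=cZm^{-2a_*}.\]
Since $|\chi|\le2Z$ on $[0,1/(4m^2)]$, \eqref{eq:nikolskii} follows.

Now split $[0,\lambda]$ at $\sqrt{c_1}\lambda/m^2$. Use \eqref{eq:nikolskii} and the second part of \eqref{eq:beta} on the left piece, and the first part of \eqref{eq:beta} on the right piece. For small $c_1$ this gives
\[\left|\int_0^\lambda\chi(\beta_\delta-\beta)\right|\le C\bigl(c_1^{a_*/2}+c_1^{1/2}\bigr)\int_0^\lambda|\chi|\beta\le(1-\gamma^{-1})\int_0^\lambda|\chi|\beta.\]
By the Hahn--Banach theorem in $L^1([0,\lambda],\beta)$, there is $\phi$ with $|\phi|\le1-\gamma^{-1}$ such that $\int_0^\lambda\chi\phi\beta=\int_0^\lambda\chi(\beta_\delta-\beta)$ for all such $\chi$. Let $f=(1+\phi)\beta$ on $[0,\lambda]$ and $f=\beta_\delta$ elsewhere. Taking $\chi=1$ shows that $f$ is a density. The bounds on $f/\beta$ outside $[0,\lambda]$ follow from \eqref{eq:beta}.
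\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
With $f$ from Lemma~\ref{lem:hide}, the laws $\Prob_f$ and $\Prob_{\beta_\delta}$ come from models in $\mathcal B\times\mathcal F$ with block matrices $B_0$ and $B_\delta$. If their total variation distance is at most $1/2$, then by Le Cam's two-point argument every estimator has error at least $c\delta$ with probability at least $1/4$ under one of them. Note that $\lVert f-\beta_\delta\rVert_1\le C\lambda^{a_*}$. We make two choices of $(m,\lambda)$.

First, take $m=1$ and $\lambda=cn^{-1/a_*}$ with $c$ small. Lemma~\ref{lem:tv} bounds the distance by $1/2$, and $\delta\asymp n^{-1/a_*}$.

Second, write $L=L_{a_*}$ and $x=e+L/D$, and take
\[\lambda=\tfrac12\min\{1,(L/D)^{1/2}\},\qquad m=\lceil C_3L/\log x\rceil.\]
Then $n\lambda^{a_*}\le e^LL^{a_*/2}\le e^{(1+a_*)L}$ and $m/(D\lambda^2)\ge cC_3\sqrt x$. For large $C_3$, the bound $q!\ge(q/e)^q$ shows that the sum in Lemma~\ref{lem:tv} is at most $\sum_{q>m}x^{-q/2}\le Ce^{-C_3L/2}$. As $L\ge1$, the distance is at most $1/2$ for large $C_3$. Finally $L/\log x\ge c$, so
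\[\delta\asymp\min\{1,(L/D)^{1/2}\}\,L^{-2}\log^2x,\]
which is the order of the second term of $r_n(a_*)$. Use whichever choice gives the larger $\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:uncorrected}]
Take $B_0\in\mathcal B_+$. The term $n^{-1/a_*}$ follows from the preceding proof, since $\mathcal F\subset\mathcal F_+$.

For the other term, let $\lambda=\varepsilon_n$, $m=\lceil C_3\log n\rceil$ and $\delta=c_2\lambda$. Choose $C_3$ so large that $n^2\sum_{q>m}(C_2\log n)^q/q!\to0$. Let $\upsilon$ be the uniform density on $[\delta,\lambda]$, and fix $\vartheta\in(\gamma^{-1},1)$. By \eqref{eq:beta} and both parts of (F2), every polynomial $\chi$ of degree at most $m$ satisfies
\[\left|\int_0^\lambda\chi(\beta_\delta-\beta)\right|\le C\lambda^{a_*}e^{Cm\sqrt{c_2}}\max_{[\delta,\lambda]}|\chi|\le C\lambda^{a_*}e^{Cm\sqrt{c_2}}m^2\int|\chi|\upsilon.\]
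For a small constant $c_2$, the factor in front of the last integral tends to zero. For large $n$, the Hahn--Banach theorem gives $\phi$ with $|\phi|\le1$ such that $(1-\vartheta)\int\chi\phi\upsilon=\vartheta\int_0^\lambda\chi(\beta_\delta-\beta)$ for all such $\chi$. Put
\[f_1=\vartheta\beta_\delta+(1-\vartheta)\upsilon,\qquad
f_0=\begin{cases}\vartheta\beta+(1-\vartheta)(1+\phi)\upsilon&\text{on }[0,\lambda],\\ f_1&\text{on }(\lambda,1].\end{cases}\]
These are densities with equal moments of orders $0,\ldots,m$. The density $f_1$ is supported on $[\delta,1]$ and satisfies $f_1\ge\beta_\delta/\gamma$. By \eqref{eq:beta}, $f_0\ge\beta/\gamma$ for small $c_2$. So $\Prob_{f_0}$ and $\Prob_{f_1}$ come from models in $\mathcal B_+\times\mathcal F_+$ with block matrices $B_0$ and $B_\delta$. Their total variation distance tends to zero by Lemma~\ref{lem:tv}, while $\delta=c_2n^{-1/2}\log^{1/2}n$. The two-point argument completes the proof.
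\end{proof}

\end{document}
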